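\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sharp Thresholds for Quantum Learning\\ Beyond the Coupon-Collector Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the probability of identifying one of finitely many $n$-dimensional quantum states, pure or mixed, grows with the number of copies. Let $T$ be the number of copies needed for worst-case success probability $1/2$, and let $\tau$ be, up to a constant factor, the number needed to tell the two closest states apart. We prove that for every family of states, the worst-case success probability climbs from $1\%$ to $99\%$ within $O(\sqrt{T\tau\log(nT)}+\tau\log(nT))$ copies. Hence there is a sharp threshold whenever $T\gg\tau\log(nT)$, with no symmetry assumption, and in that regime conditional entropy gives its location to leading order. The quantum coupon collector for sets of size $n/2$ lies exactly on the boundary $T=\Theta(\tau\log n)$. We construct coupon-collector problems, with $T$ at most polynomial in $n$, for which the width is tight and which show that no constant multiple of $\tau\log(nT)$ suffices for a sharp threshold.

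The proof amplifies a weak learner without giving it a new batch of copies for each attempt. It extends to learning tasks whose answers can be checked on $\tau$ copies, including proper PAC learning with a small loss in accuracy. It also gives a sharp decoding threshold for coherent-state codes whose squared minimum distance is superlogarithmic in their length and energy.
\end{abstract}

\section{Introduction}

Most results on learning from quantum states fix a success probability, such as $2/3$, and determine the number of copies up to a constant factor. The choice of $2/3$ is justified by repetition, which multiplies the number of copies. Since copies are the resource being counted, one would like to know whether this multiplication is really needed.

We begin with the most basic learning task. There are $N\ge2$ known, distinct states $\rho_1,\dots,\rho_N$ on $\mathbb{C}^n$. We receive $t$ copies of one of them and must name it. Write
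\[
P(t)=\max_{\{M_x\}}\ \min_x\ \tr\bigl(M_x\rho_x^{\otimes t}\bigr)
\qquad\text{and}\qquad
T(p)=\min\{t\ge1:P(t)\ge p\},
\]
where the maximum is over all measurements, and let $T=T(1/2)$. We call $T(1-\delta)-T(\delta)$ the \emph{window}. A sequence of families has a \emph{sharp threshold} if $T(1-\delta)/T(\delta)\to1$ for every fixed $\delta\in(0,1/2)$. Which families have one? And can this be decided without first computing $T$?

Two classical examples show what can happen. A collector of $k$ coupons finishes after $k\ln k+O(k)$ draws, so the threshold is sharp. Suppose instead that each sample is blank, except that with a small probability $\mu$ it is a ``golden coupon'' displaying the answer. Then $P(t)\approx1-e^{-\mu t}$ for large $N$, and the threshold is not sharp. One difference between the examples is how $T$ compares with the cost of separating just two candidates. We measure that cost by
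\begin{equation}\label{eq:tau}
\tau=\Bigl(1-\max_{x\ne y}\tr\bigl(\sqrt{\rho_x}\sqrt{\rho_y}\bigr)\Bigr)^{-1}.
\end{equation}
For pure states the trace is the squared overlap. The standard estimates \cite{BK02,HW12} are as follows.

\begin{proposition}[Pairwise bounds]
Every family satisfies $T(2/3)=\Omega(\tau)$ and $T(2/3)=O(\tau\log N)$.
\end{proposition}

If $\tau\ge2$, the two closest states are confused with probability $e^{-O(1+t/\tau)}$, so a sharp threshold requires $T\gg\tau$. (We write $a\gg b$ for $a/b\to\infty$.) This is the analogue of the product condition for cutoff in Markov chains. It is not sufficient, because a golden coupon can be mixed into a family without noticeably changing $\tau$, as in Pak's counterexample for Markov chains \cite[Chapter~18]{LP17}.

Our main result is that one more logarithmic factor always suffices. For every family and all integers $t,s\ge1$, we prove
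\begin{equation}\label{eq:main}
P(t)\,\bigl(1-P(t+2s)\bigr)\le16\exp\left(-\frac{\min\{s,\,s^2/t\}}{14\,\tau\ln(2nt)}\right).
\end{equation}
So the threshold is sharp whenever $T\gg\tau\log(nT)$. For example, \emph{every} family of $2^{\omega(m^2)}$ states on $m$ qubits, with pairwise fidelities bounded away from $1$, has a sharp threshold.

The inequality also controls both tails. It gives
\[
T(1-\delta)=O\bigl(T+\tau\log(nT)\log(1/\delta)\bigr),
\]
where repetition would multiply the number of copies by $\log(1/\delta)$. It also turns bounded-error lower bounds into strong converses: with $0.99\,T$ copies, the worst-case success probability is $O(1)\cdot\exp(-\Omega(T/(\tau\log(nT))))$.

The scale $\tau\log n$ is that of the quantum coupon collector of Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf \cite{ABC20}. There the states are $\ket S=k^{-1/2}\sum_{i\in S}\ket i$ for all $k$-element sets $S\subseteq[n]$. When $k=n/2$ we have $\tau=\Theta(k)$, and they proved that $\Theta(k\log k)$ copies are needed. By restricting which sets $S$ may occur, we obtain families whose window matches \eqref{eq:main} up to a constant factor. Some of them have no sharp threshold even though $T$ is an arbitrarily large constant multiple of $\tau\log(nT)$.

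To prove \eqref{eq:main}, we take a learner that succeeds with probability $p$ on $t$ copies. We run it on a random $t$ out of $t+s$ copies, after replacing a few of them by maximally mixed states. Its success probability is still roughly $p$. However, we show that the input now lies almost entirely in eigenspaces of the success operator whose eigenvalues are not too small. A further $s$ copies are then enough to pick out the right answer. The first step works for any measurement, so the method also applies to other tasks with checkable answers.

Table~\ref{tab:results} collects the results. Its rows are proved in Sections~\ref{sec:upper} to~\ref{sec:apps}, in order.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{19em}ll}
\toprule
Task & Extra copies & \\
\midrule
Identification, every family & $O(\sqrt{tw}+w)$ & Corollary~\ref{cor:window}\\
Identification, some families of states $\ket S$ & $\Omega(\sqrt{tw})$ & Theorem~\ref{thm:lower}\\
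Answers checkable on $\tau$ copies & $O(\sqrt{tw}+w)$ & Corollary~\ref{cor:gap}\\
PAC learning, with $\tau=1/\eps$ and the error relaxed from $\eps$ to $1.01\eps$ & $O(\sqrt{tw}+w)$ & Corollary~\ref{cor:pac}\\
\bottomrule
\end{tabular}
\caption{The cost of raising the worst-case success probability of a $t$-copy learner from $1\%$ to $99\%$. Here $w=\tau\log(nt)$.}
\label{tab:results}
\end{table}

Earlier results on leading constants and sharp thresholds for identification concern particular families. They include dihedral coset states \cite{BCD06}, the unrestricted coupon collector \cite{BNS24,NS24}, and stabilizer states \cite{HL26}. These three have $T=O(\tau\log n)$, so they lie outside the regime where our theorem gives a sharp threshold. Zhou and Leditzky \cite{ZL26} express the sample complexity of a group orbit of pure states as a mixing time. For Markov chains with non-negative curvature and symmetric support, Salez \cite{Sal24} and Pedrotti and Salez \cite{PS25} prove cutoff under strengthened product conditions. Their results overlap with our special case of abelian groups (Section~\ref{ssec:walks}). The classical prototypes of our theorem are the thresholds of Margulis \cite{Mar74} for graph connectivity and of Tillich and Z\'emor \cite{TZ00,TZ04} for codes.

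Our smoothing step is related to the blowing-up lemma \cite{AGK76}, to its quantum versions \cite{OW09,DMTL21}, and to proofs of concentration by polynomial approximation \cite{AM23}. Those arguments modify about $\sqrt t$ registers. In our proof this would give a window of order $\tau\sqrt t\log(nt)$, which says nothing once $\tau\ge\sqrt t$. Reverse hypercontractivity \cite{MOS13,LHV20,BDR20} is closer in form, but it resamples registers from the unknown state itself. The new ingredient here is that \emph{discarding} a $\gamma$ fraction of the copies, which needs no knowledge of the state, reduces the number of modified registers to $O(1/\gamma)$.

\section{Upper bound on the window}\label{sec:upper}

In this section we prove \eqref{eq:main}. We first analyze the discarding of copies (Section~\ref{ssec:discard}) and construct a polynomial (Section~\ref{ssec:poly}). Together they give the smoothing lemma (Section~\ref{ssec:smooth}). We then describe the measurement that selects the answer (Section~\ref{ssec:log}), prove the bound (Section~\ref{ssec:main}), and locate the threshold (Section~\ref{ssec:location}).

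Throughout, $n\ge2$ and $t,s\ge1$ are integers, and
\begin{equation}\label{eq:params}
\ell=\ln(2nt),\qquad\gamma=\tfrac12\min\{1,s/t\},\qquad\alpha=\frac{\gamma}{7\ell}.
\end{equation}
Note that $\ell>1$ and $t/(t+s)\le1-\gamma$.

\subsection{Discarding copies}\label{ssec:discard}

Fix a state $\rho$ on $\mathbb{C}^n$. For operators on $t$ registers, define the semi-inner product $\langle X,Y\rangle=\tr(\rho^{\otimes t}X^\dagger Y)$, with seminorm $\|X\|_\rho$. We use the same notation for $t+s$ registers. For $J\subseteq[t]$, let
\[
\cE_J(X)=\tr_J\bigl((\rho^{\otimes J}\otimes\Id)X\bigr)\otimes\Id_J .
\]
The maps $\cE_i=\cE_{\{i\}}$ are commuting idempotents, and $\cE_J=\prod_{i\in J}\cE_i$. They are self-adjoint, since $\langle X,\cE_iY\rangle=\langle\cE_iX,\cE_iY\rangle$. We therefore have the orthogonal (Efron--Stein) decomposition
\[
X=\sum_{U\subseteq[t]}X_U,\qquad X_U=\prod_{i\in U}(1-\cE_i)\prod_{i\notin U}\cE_i\,(X),
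\]
in which $X_\emptyset=\tr(\rho^{\otimes t}X)\,\Id$.

For an injection $\phi\colon[t]\to[t+s]$, let $X^\phi$ act as $X$ on registers $\phi(1),\dots,\phi(t)$ and as the identity on the others. Let $\Lambda(X)=\Exp_\phi X^\phi$, where $\phi$ is uniformly random.

\begin{lemma}\label{lem:discard}
For every $X$ we have $\|\Lambda(X)\|_\rho^2\le\sum_{U\subseteq[t]}(1-\gamma)^{|U|}\|X_U\|_\rho^2$.
\end{lemma}

\begin{proof}
Let $V\subseteq[t+s]$. The component $(X^\phi)_V$ equals $(X_{\phi^{-1}(V)})^\phi$ if the image of $\phi$ contains $V$, and is zero otherwise. The image contains $V$ with probability at most $(t/(t+s))^{|V|}$. By the triangle inequality and Cauchy--Schwarz,
\[
\|\Lambda(X)_V\|_\rho^2\le(1-\gamma)^{|V|}\,\Exp_\phi\|(X^\phi)_V\|_\rho^2 .
\]
Now sum over $V$, and use that $X\mapsto X^\phi$ preserves the seminorm.
\end{proof}

\subsection{A polynomial}\label{ssec:poly}

We need a polynomial that is $1$ at zero and small at the positive integers, once it is damped by the factor in Lemma~\ref{lem:discard}. The reproducing kernel of the Meixner polynomials has this property.

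\begin{lemma}\label{lem:poly}
For every $c\in[1/2,1)$ and integer $r\ge0$, there is a real polynomial $f$ of degree at most $r$ with $f(0)=1$ such that, for all integers $j\ge1$,
\[
c^jf(j)^2\le\frac{c^{r+1}}{1-c^{r+1}}\qquad\text{and}\qquad|f(j)|\le(j+1)^r .
\]
\end{lemma}

\begin{proof}
Let $g_a(j)=\sum_{i=0}^a\binom ai\binom ji(1-1/c)^i$. This is a polynomial of degree $a$ in $j$, with $g_a(0)=1$. Since $|1-1/c|\le1$, we have $|g_a(j)|\le(j+1)^a$. The generating function is
\[
G_j(z)=\sum_{a\ge0}g_a(j)z^a=\frac1{1-z}\left(\frac{1-z/c}{1-z}\right)^j .
\]
For small $y$ and $z$, summing a geometric series gives
\[
\sum_{j\ge0}c^jG_j(y)G_j(z)=\frac1{(1-c)(1-yz/c)}.
\]
Hence the $g_a$ are orthogonal for the weights $c^j$, with squared norms $c^{-a}/(1-c)$. Take the convex combination
\[
f=\frac{1-c}{1-c^{r+1}}\sum_{a=0}^rc^ag_a .
\]
Then $f(0)=1$ and $|f(j)|\le(j+1)^r$. Orthogonality gives $\sum_{j\ge0}c^jf(j)^2=1/(1-c^{r+1})$, and we subtract the term $j=0$.
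\end{proof}

\subsection{Smoothing a measurement}\label{ssec:smooth}

Let $J\subseteq[t]$ contain each element independently with probability $1/(t+1)$. Define
\[
\cD(X)=\Exp_J\bigl[n^{-|J|}\tr_J(X)\otimes\Id_J\bigr]\qquad\text{and}\qquad\widetilde X=\Lambda(\cD(X)).
\]
The map $X\mapsto\widetilde X$ is linear, positive and unital, and it does not depend on $\rho$. If $\{M_a\}$ is a measurement on $t$ copies, then $\{\tM_a\}$ is the following measurement on $t+s$ copies: select $t$ of them at random, replace those indexed by $J$ with maximally mixed states, and apply $\{M_a\}$. Since $J=[t]$ has positive probability, $\tM\succ0$ for every nonzero $M\succeq0$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $0\preceq M\preceq\Id$ act on $t$ registers, and let $p=\tr(\rho^{\otimes t}M)>0$. Then for every $\lambda>0$,
\[
\tr\Bigl(\rho^{\otimes(t+s)}\,\lambda\bigl(\lambda+\tM\bigr)^{-1}\Bigr)\le\frac{8\lambda^\alpha}p .
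\]
\end{lemma}

\begin{proof}
Let $\delta$ be the right-hand side. We may assume $\delta<1$. Put
\[
u=\alpha\ln\frac1\lambda=\ln\frac8{p\delta}\qquad\text{and}\qquad r=\lfloor u/\gamma\rfloor .
\]
Take $f$ from Lemma~\ref{lem:poly} with $c=1-\gamma$. As $c^{r+1}\le e^{-u}=p\delta/8$, we have $c^jf(j)^2\le p\delta/4$ for all $j\ge1$. Define the Hermitian operators
\[
X=\frac1p\sum_{U\subseteq[t]}f(|U|)\,M_U\qquad\text{and}\qquad Y=\Lambda(X).
\]
We show that $Y$ acts almost as the identity on the input, and that it is dominated by a multiple of~$\tM$.

For the first property, note that $X_\emptyset=\Id$ and $\|M\|_\rho^2\le p$. Lemma~\ref{lem:discard}, applied to $X-\Id$, gives
\begin{equation}\label{eq:close}
\|Y-\Id\|_\rho^2\le\frac1{p^2}\cdot\frac{p\delta}4\cdot\|M\|_\rho^2\le\frac\delta4 .
\end{equation}

For the second property, expand $f(t-z_1-\dots-z_t)=\sum_{|J|\le r}b_J\prod_{i\in J}z_i$ on $\{0,1\}^t$. Substituting the commuting idempotents $\cE_i$ for the $z_i$ shows that
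\[
X=\frac1p\sum_{|J|\le r}b_J\,\cE_J(M).
\]
There are at most $(t+1)^r$ terms. By inclusion--exclusion, $b_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(t-|I|)$, so $|b_J|\le2^r(t+1)^r$. In the definition of $\cD$, the set $J$ has probability $t^{-|J|}(1+1/t)^{-t}\ge t^{-|J|}/e$. Together with $\rho\preceq\Id$, this gives
\[
0\preceq\cE_J(M)\preceq\tr_J(M)\otimes\Id_J\preceq e\,(nt)^{|J|}\,\cD(M).
\]
Since $2nt(t+1)^2\le e^{3\ell}$ and $\Lambda$ is positive, we conclude that
\[
-K\tM\preceq Y\preceq K\tM,\qquad\text{where }K=e^{1+3r\ell}/p .
\]
Equivalently, $Y=K\tM^{1/2}C\tM^{1/2}$ for some $C$ of operator norm at most $1$.

Now let $R=\sqrt\lambda\,(\lambda+\tM)^{-1/2}$, so that the quantity to be bounded is $\|R\|_\rho^2$. In operator norm we have $\|R\|\le1$ and $\|RY\|\le K\|R\tM^{1/2}\|\le K\sqrt\lambda$. Using \eqref{eq:close},
\[
\|R\|_\rho\le\|R(\Id-Y)\|_\rho+\|RY\|_\rho\le\frac{\sqrt\delta}2+K\sqrt\lambda .
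\]
Finally, $\lambda=e^{-7u\ell/\gamma}$ and $\ell/\gamma\ge2$, so
\[
K^2\lambda\le\frac{e^2}{p^2}\,e^{-u\ell/\gamma}\le\frac{e^2}{p^2}\,e^{-2u}=\frac{e^2\delta^2}{64}\le\frac\delta4 .\qedhere
\]
\end{proof}

We will also use two consequences. If we measure the observable $\tM$ on $\rho^{\otimes(t+s)}$, then Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\bigl[\tM\le\lambda\bigr]\le16\lambda^\alpha/p .
\end{equation}
Integrating $\min\{1,16e^{-\alpha y}/p\}$ over $y\ge0$ then gives
\begin{equation}\label{eq:logmean}
-\tr\bigl(\rho^{\otimes(t+s)}\ln\tM\bigr)\le\frac{\ln(44/p)}\alpha .
\end{equation}

\subsection{The logarithmic measurement}\label{ssec:log}

For $Q\succ0$, let
\[
\partial_Q(X)=\int_0^\infty(Q+v)^{-1}X(Q+v)^{-1}\,dv .
\]
This map is linear and positive, and $\partial_Q(Q)=\Id$. So if $W_a\succeq0$ and $Q=\sum_aW_a\succ0$, the operators $\partial_Q(W_a)$ form a measurement. We call it the \emph{logarithmic measurement} with weights $W_a$. It is the decoder of Beigi and Tomamichel \cite{BT24}. Below we use that the logarithm is operator monotone and operator concave \cite{Bha97}.

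\begin{lemma}\label{lem:log}
Let $0\preceq X\preceq Q$ and $0<\beta\le1$, with $Q-\beta X\succ0$. Then
\[
\ln Q-\ln(Q-\beta X)\succeq\beta\,\partial_Q(X).
\]
If $\beta<1$, then also $\ln Q-\ln(Q-\beta X)\preceq\frac\beta{1-\beta}\,\partial_Q(X)$.
\end{lemma}

\begin{proof}
Let $Z_v=(Q+v)^{-1/2}X(Q+v)^{-1/2}$, so that $0\preceq Z_v\prec\Id$ for $v>0$. Then
\begin{align*}
\ln Q-\ln(Q-\beta X)&=\int_0^\infty\bigl((Q-\beta X+v)^{-1}-(Q+v)^{-1}\bigr)\,dv\\
&=\int_0^\infty(Q+v)^{-1/2}\,\frac{\beta Z_v}{\Id-\beta Z_v}\,(Q+v)^{-1/2}\,dv .
\end{align*}
The middle factor is at least $\beta Z_v$, and for $\beta<1$ it is at most $\frac\beta{1-\beta}Z_v$.
\end{proof}

For an operator $Z$ on two systems and a state $\sigma$ of the second, write $\langle Z\rangle_\sigma=\tr_2((\Id\otimes\sigma)Z)$. This map is positive and unital.

\begin{lemma}\label{lem:affinity}
Let $W_a\succeq0$ with $\sum_aW_a\succ0$, and let the $\sigma_a$ be invertible states. For every $x$,
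\[
\Bigl\langle\ln\Bigl(\sum_aW_a\otimes\sqrt{\sigma_a}\Bigr)-\Id\otimes\ln\sqrt{\sigma_x}\Bigr\rangle_{\sigma_x}
\preceq\ln\Bigl(\sum_a\tr\bigl(\sqrt{\sigma_x}\sqrt{\sigma_a}\bigr)W_a\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\sigma_x=\sum_iq_i\ket i\bra i$ and $Z=\sum_aW_a\otimes\sqrt{\sigma_a}$. The operator Jensen inequality gives $\bra i\ln Z\ket i\preceq\ln\bra iZ\ket i$, as operators on the first system. So the left-hand side is at most
\[
\sum_iq_i\ln\bigl(q_i^{-1/2}\bra iZ\ket i\bigr)\preceq\ln\Bigl(\sum_i\sqrt{q_i}\,\bra iZ\ket i\Bigr),
\]
by operator concavity. The last expression is the right-hand side.
\end{proof}

\subsection{Upper bound}\label{ssec:main}

\begin{theorem}[Upper bound for every family]\label{thm:main}
For every finite family of at least two distinct states on $\mathbb{C}^n$, with $\tau$ as in \eqref{eq:tau}, and all integers $t,s\ge1$,
\[
P(t)\,\bigl(1-P(t+2s)\bigr)\le16\exp\left(-\frac{\min\{s,\,s^2/t\}}{14\,\tau\ln(2nt)}\right).
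\]
\end{theorem}

\begin{proof}
Both sides are continuous in the states, so we may assume that the states are invertible. Let $\{M_a\}$ be an optimal measurement on $t$ copies. Put $\sigma_a=\rho_a^{\otimes s}$ and $\lambda=e^{-s/\tau}$. Then $\tr(\sqrt{\sigma_x}\sqrt{\sigma_a})\le\lambda$ for $a\ne x$. On $(t+s)+s$ copies, apply the logarithmic measurement with weights
\[
W_a=\tM_a\otimes\sqrt{\sigma_a},\qquad Q=\sum_aW_a .
\]

Fix $x$. The error probability on input $x$ is $\tr(\rho_x^{\otimes(t+s)}E)$, where $E=\langle\partial_Q(Q-W_x)\rangle_{\sigma_x}$. Since $W_x\succ0$, Lemma~\ref{lem:log} with $\beta=1$ and then Lemma~\ref{lem:affinity} give
\[
E\preceq\langle\ln Q-\ln W_x\rangle_{\sigma_x}\preceq\ln\bigl(\tM_x+\lambda\bigr)-\ln\tM_x\preceq\lambda\tM_x^{-1}.
\]
This is equivalent to $E^{1/2}\tM_xE^{1/2}\preceq\lambda\Id$. We also have $0\preceq E\preceq\Id$. Adding the two bounds gives $E^{1/2}(\lambda+\tM_x)E^{1/2}\preceq2\lambda\Id$, that is,
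\[
E\preceq2\lambda\bigl(\lambda+\tM_x\bigr)^{-1}.
\]
By Lemma~\ref{lem:smooth}, the error probability is at most $16\lambda^\alpha/P(t)$. Substituting the values in \eqref{eq:params} finishes the proof.
\end{proof}

\begin{corollary}[Sharp threshold]\label{cor:window}
Let $0<\delta\le1/2$, $t=T(\delta)$ and $w=\tau\log(nt)\log(1/\delta)$. Then
\[
T(1-\delta)\le t+O\bigl(\sqrt{tw}+w\bigr).
\]
Every sequence of families with $T\gg\tau\log(nT)$ has a sharp threshold. This condition holds in particular when $\log N\gg\tau\log n\log(n\tau)$.
\end{corollary}

\begin{proof}
For the first claim, take the least $s$ with $\min\{s,s^2/t\}\ge14\tau\ell\ln(16/\delta^2)$ in Theorem~\ref{thm:main}. For the second, $t\le T\le T(1-\delta)$, and the window is $o(T)$ for fixed $\delta$. For the third, $NP(T)\le\sum_x\tr M_x=n^T$ for an optimal measurement on $T$ copies. Hence $T\ge\log(N/2)/\log n\gg\tau\log(n\tau)$, which implies $T\gg\tau\log(nT)$.
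\end{proof}

As an example, fix $d\ge3$ and consider the $m$-qubit phase states of polynomials of degree at most $d$ over $\F_2$, without constant term. Here $\tau=O(1)$, and the sample complexity is $\Theta(m^{d-1})$ \cite{ABDY23}. The corollary shows that the window is $O(m^{d/2})$, without using the leading constant.

\subsection{Location of the threshold}\label{ssec:location}

A sharp threshold makes some lower-bound methods exact. For pure states with Gram matrix $\Psi$, the adversary bound of \cite[Section~3.4]{ABC20} states that
\[
1-P(t)\le\gamma_2(\Psi^{\circ t}-\Id)\le4\sqrt{1-P(t)},
\]
where $\Psi^{\circ t}$ is the entrywise power. The first $t$ at which this $\gamma_2$-norm is at most $1/2$ therefore lies between $T(1/2)$ and $T(63/64)$. It equals $(1+o(1))T$ whenever $T\gg\tau\log(nT)$.

The same holds for arguments based on Holevo information, for mixed states as well. Let $H(t)$ be the conditional von Neumann entropy, in nats, of $x$ given $\rho_x^{\otimes t}$, maximized over prior distributions on~$x$.

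\begin{theorem}[Entropic location]\label{thm:entropy}
For every family and all integers $t,s\ge1$,
\[
H(t+s)\le14\ln(2nt)\max\{1,t/s\}\ln\frac{44}{P(t)}
\qquad\text{and}\qquad
1-P(t+s)\le\frac{\tau H(t)}s .
\]
Consequently, if $\log(nT)\ll h\ll T/\tau$, then $\min\{t\ge1:H(t)\le h\}=(1+o(1))T$.
\end{theorem}

\begin{proof}
By continuity it is enough to treat invertible states and priors $\pi$ of full support.

Let $\{M_x\}$ be optimal for $t$ copies, and put $\omega_x=\rho_x^{\otimes(t+s)}$ and $\omega=\sum_x\pi_x\omega_x$. By the Golden--Thompson inequality, the operator $\bigoplus_x\exp(\ln\omega+\ln\tM_x)$ has trace at most $1$. So the relative entropy of $\bigoplus_x\pi_x\omega_x$ with respect to it is non-negative. This says that the conditional entropy is at most $-\sum_x\pi_x\tr(\omega_x\ln\tM_x)$. The first inequality now follows from \eqref{eq:logmean}.

For the second inequality, define
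\[
W_{x,j}=\pi_x\,\rho_x^{\otimes t}\otimes\sqrt{\rho_x}^{\,\otimes j},\qquad Q_j=\sum_xW_{x,j},\qquad
\Phi_j=\sum_x\pi_x\tr\bigl(\rho_x^{\otimes(t+j)}(\ln Q_j-\ln W_{x,j})\bigr).
\]
Then $\Phi_j\ge0$, and $\Phi_0\le H(t)$ because $\Phi_0$ is the conditional entropy under $\pi$. Let $\delta_j$ be the average error of the logarithmic measurement with weights $W_{x,j}$. For each $x$,
\[
\sum_a\tr\bigl(\sqrt{\rho_x}\sqrt{\rho_a}\bigr)W_{a,j}\preceq Q_j-\tau^{-1}(Q_j-W_{x,j}).
\]
Lemma~\ref{lem:affinity}, followed by Lemma~\ref{lem:log} with $\beta=1/\tau$, therefore gives $\Phi_{j+1}\le\Phi_j-\delta_j/\tau$. So some $j<s$ has $\delta_j\le\tau H(t)/s$. This holds for every prior, and the minimax theorem gives the worst-case bound.

Finally, let $t_h$ be the minimum in the statement. The first inequality, with $t=T$, gives $t_h\le T+O(1+T\log(nT)/h)$. The second gives $T\le t_h+\lceil2\tau h\rceil$. Both corrections are $o(T)$.
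\end{proof}

\section{Lower bound on the window}\label{sec:lower}

In this section we show that Corollary~\ref{cor:window} is tight for some coupon-collector problems. We recall the connection with random walks in Section~\ref{ssec:walks} and give the construction in Section~\ref{ssec:construction}.

\subsection{Random walks}\label{ssec:walks}

Let $G$ be a finite abelian group and $\mu$ a distribution on $G$ with support of size $n$. For each character $\chi$, let
\[
\ket{\psi_\chi}=\sum_z\sqrt{\mu(z)}\,\chi(z)\ket z .
\]
Let $\nu_t$ be the distribution of the sum of $t$ independent samples from $\mu$. It is well known (see, for instance, \cite{ZL26}) that this family has
\begin{equation}\label{eq:walk}
P(t)=\frac1{|G|}\Bigl(\sum_z\sqrt{\nu_t(z)}\Bigr)^2 .
\end{equation}
Indeed, up to an isometry independent of $\chi$, the $t$ copies form the state $\sum_z\sqrt{\nu_t(z)}\chi(z)\ket z$. The Fourier measurement achieves \eqref{eq:walk}. No measurement does better, because by Cauchy--Schwarz the density matrix is at most $(\sum_z\sqrt{\nu_t(z)})\operatorname{diag}(\sqrt{\nu_t})$ for every $\chi$.

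The total variation distance from $\nu_t$ to the uniform distribution lies between $1-\sqrt{P(t)}$ and $\sqrt{1-P(t)}$. So Corollary~\ref{cor:window} also gives cutoff for ergodic walks on abelian groups whenever $t_{\rm mix}\gg\tau\log(nt_{\rm mix})$, where $1/\tau=1-\max_{\chi\ne1}|\Exp_\mu\chi|^2$. This needs neither symmetry of the support of $\mu$ nor a lower bound on its probabilities.

\subsection{Lower bound}\label{ssec:construction}

\begin{theorem}[Lower bound for coupon collectors]\label{thm:lower}
There is a constant $h_0$ such that the following holds for all sufficiently large $m$ and all integers $h_0\le h\le2^m$ and $1\le\tau_0\le2^m$. There is a family of $k$-element subsets $S$ of a universe of size $n=2k$, with $\log n=\Theta(m)$, whose states $\ket S$ satisfy
\[
\tau=\Theta(\tau_0),\qquad T=\Theta(h\,\tau\log n),\qquad T(2/3)-T(1/3)=\Theta\bigl(\sqrt h\,\tau\log n\bigr).
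\]
All implied constants are absolute.
\end{theorem}

In this range $\log(nT)=\Theta(\log n)$, so the window is $\Theta(\sqrt{T\tau\log(nT)})$. For fixed $h$, however large, the window is a constant fraction of $T$.

The construction uses two kinds of coupons. Common coupons keep the states far apart, but each draw carries $O(1)$ bits of information. Rare coupons carry about $m$ bits each, and about $h$ of them are drawn. The fluctuation $\sqrt h$ in that number produces the window. The analysis follows the entropy method for walks with random generators \cite{HO21}.

\begin{proof}
Set
\[
g=2^m,\qquad D=10hm,\qquad t=\tau_0h(m+1),\qquad k=10gt .
\]
For an integer $b$ fixed below, choose $D$ ``common'' and $10hg$ ``rare'' vectors independently and uniformly from $\F_2^b$. Make a list $v_1,\dots,v_k$ in which each common vector occurs $g$ times and each rare vector once. This fills $k/\tau_0$ positions, and we set the others to zero. For $x\in\F_2^b$, let
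\[
S_x=\{(i,v_i\cdot x):i\in[k]\}\subseteq[k]\times\{0,1\}.
\]
A Hadamard gate on the last qubit maps $\ket{S_x}$ to $(2k)^{-1/2}\sum_{i,y}(-1)^{y\,v_i\cdot x}\ket{i,y}$. So \eqref{eq:walk} applies to the walk on $\F_2^b$ whose step is $yv_i$, for uniform $i\in[k]$ and $y\in\{0,1\}$.

Let $Z\in\F_2^{D+10hg}$ record the parity of the number of times each common or rare vector has been added. The position of the walk is $VZ$, where $V$ is a uniformly random matrix. The distribution of $Z$ depends on neither $V$ nor $b$.

\medskip\noindent\emph{Fluctuations of the information.}
Take a Poisson number $J$ of steps, with mean $\theta t$ for some $\theta\in[1,2]$. The bits of $Z$ are then independent. A common bit equals $1$ with probability $(1-e^{-\theta/10})/2$, and a rare bit with probability $(1-e^{-\theta/(10g)})/2$. Let $I_\theta(z)=-\log_2\Pr_\theta[Z=z]$, and let $F(\theta)$ be the mean of $I_\theta(Z)$. We fix $b=\lfloor F(1)\rfloor$.

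The variable $I_\theta(Z)$ is a sum of independent terms, each with range $O(m)$. The rare bits contribute $\Theta(hm^2)$ to its variance and the common bits contribute $O(hm)$. By the Berry--Esseen theorem, its distribution function is within $O(h^{-1/2})$ of that of a normal variable with mean $F(\theta)$ and standard deviation $\Theta(m\sqrt h)$. Differentiating the binary entropy gives $F'(\theta)=O(hm)$.

Put $\theta'=1+c/\sqrt h$, so that $F(\theta')-b\le1+O(cm\sqrt h)$. If the constant $c>0$ is small enough and $h_0$ is large enough, the sets
\[
A_1=\{z:I_1(z)\ge b+4m\}\qquad\text{and}\qquad A_2=\{z:I_{\theta'}(z)\le b-m\}
\]
therefore satisfy $\Pr_1[Z\in A_1]\ge0.48$ and $\Pr_{\theta'}[Z\in A_2]\ge0.48$. By Chebyshev's inequality and averaging, there are integers $j_1,j_2$ with
\[
|j_1-t|\le10\sqrt t,\qquad|j_2-\theta't|\le15\sqrt t,\qquad\Pr[Z\in A_i\mid J=j_i]\ge0.47\quad(i=1,2).
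\]

\medskip\noindent\emph{Failure with $j_2$ copies.}
We have $|A_2|\le2^{b-m}$. So, for every $V$, the distribution $\nu_{j_2}$ gives mass at least $0.47$ to a set of density at most $2^{-m}$. By \eqref{eq:walk} and Cauchy--Schwarz, $\sqrt{P(j_2)}\le2^{-m/2}+\sqrt{0.53}$. Hence $P(j_2)<2/3$ for large $m$.

\medskip\noindent\emph{Success with $j_1$ copies.}
We have $\Pr_1[J=j_1]=\Omega(1/\sqrt t)\ge2^{-3m}$. So each $z\in A_1$ has probability at most $2^{-b-m}$ given $J=j_1$. Let
\[
\nu'(y)=\Pr[Z\in A_1\text{ and }VZ=y\mid J=j_1].
\]
Then $\nu'\le\nu_{j_1}$, and the total mass $a\ge0.47$ of $\nu'$ does not depend on $V$. Two distinct vectors have the same image under $V$ with probability $2^{-b}$. As in the leftover hash lemma, it follows that
\[
\Exp_V\sum_y\bigl(\nu'(y)-a2^{-b}\bigr)^2\le2^{-b-m},\qquad\text{and so}\qquad
\Exp_V\sum_y\bigl|\nu'(y)-a2^{-b}\bigr|\le2^{-m/2}.
\]
With probability $1-o(1)$ over $V$, Eq.~\eqref{eq:walk} now gives $P(j_1)\ge a-o(1)>1/3$.

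\medskip\noindent\emph{The value of $\tau$.}
At $\theta=1$, each common bit has entropy less than $0.29$ bits. The rare bits together have entropy at most $\frac h2\log_2(20eg)\le0.1D$. So $b\le0.39D$. For a fixed $x\ne0$, the probability that $v\cdot x=1$ for at most $D/10$ of the common vectors $v$ is at most $2^{-0.53D}$. By a union bound, with probability $1-o(1)$ all $x\ne y$ satisfy
\[
\frac1{20\tau_0}\le\frac{Dg}{10k}\le1-\langle S_x|S_y\rangle\le\frac1{\tau_0}.
\]
In that case the sets are distinct and $\tau=\Theta(\tau_0)$.

\medskip
Fix a matrix $V$ with both properties. Since $t/\sqrt h=\sqrt{t\tau_0(m+1)}\gg\sqrt t$, we obtain
\[
T(2/3)-T(1/3)\ge j_2-j_1\ge ct/\sqrt h-25\sqrt t=\Omega\bigl(t/\sqrt h\bigr).
\]
Corollary~\ref{cor:window} bounds the same window by $O(t/\sqrt h)$. The window contains both $j_1$ and $T$, so $T=\Theta(t)$ if $h_0$ is large enough.
\end{proof}

\section{Learning from quantum samples and a verifier}\label{sec:verifier}

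We now allow tasks with many acceptable answers. A learner is a measurement $\{M_a\}$ with finitely many outcomes. A \emph{verifier} takes an answer $a$ and $\tau$ copies of the unknown state $\rho$, and accepts or rejects. In this section $\tau$ denotes this number of copies. Call $a$ \emph{good} for $\rho$ if it is accepted with probability at least $2/3$, and \emph{bad} if it is accepted with probability at most $1/3$. We treat separately the cases where answers in between do not occur and where they may occur.

\subsection{Amplification if every answer is good or bad}

Here the amplified learner can be built from the given circuits as black boxes. We combine Lemma~\ref{lem:smooth} with the in-place amplification of Marriott and Watrous \cite{MW05}, using the following result of Yoder, Low, and Chuang \cite{YLC14}.

\begin{theorem}[Fixed-point amplitude amplification]\label{thm:ylc}
For $\lambda,\delta\in(0,1)$ there are $R=O(\lambda^{-1/2}\log(2/\delta))$ and angles $\theta_j,\theta_j'$ with the following property. Let $\ket\phi$ be a unit vector and $\Pi$ a projector with $\|\Pi\ket\phi\|^2\ge\lambda$. Applying $e^{i\theta_j\ket\phi\bra\phi}e^{i\theta_j'\Pi}$ to $\ket\phi$, for $j=1,\dots,R$ in turn, gives a vector $\ket{\phi'}$ with $\|\Pi\ket{\phi'}\|^2\ge1-\delta$.
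\end{theorem}

\begin{theorem}[Black-box amplification]\label{thm:circuit}
Let a $t$-copy learner and a $\tau$-copy verifier be given as unitary circuits. Let $p,\delta\in(0,1/2]$, $\zeta\in(0,1]$ and $u=\log(1/(p\delta))$. There is a learner that uses
\[
\lceil(1+\zeta)t\rceil+O\bigl(\tau u\log(nt)/\zeta\bigr)
\]
copies and $(nt)^{O(u/\zeta)}$ calls to the two circuits and their inverses, with the following guarantee. If every answer is good or bad for $\rho$, and the given learner finds a good answer with probability at least $p$, then the new learner finds one with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $s=\lceil\zeta t\rceil$ and $\lambda=(p\delta/48)^{1/\alpha}$. Let $U$ implement $\{\tM_a\}$ unitarily on $t+s$ copies and some ancillas. It makes one call to the learner. Let $\Pi_0$ project onto the initial state of the ancillas. Let $\Pi_1=U^\dagger\Pi_{\rm good}U$, where $\Pi_{\rm good}$ projects the output register onto the good answers. On the range of $\Pi_0$, the operator $\Pi_0\Pi_1\Pi_0$ equals $\tM$ for $M=\sum_{a\text{ good}}M_a$.

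Take an orthonormal eigenbasis $\{\ket{\phi_i}\}$ of this operator on the range of $\Pi_0$. The spaces $\operatorname{span}\{\ket{\phi_i},\Pi_1\ket{\phi_i}\}$ are mutually orthogonal and invariant under both projectors. On the $i$th space, $\Pi_0$ acts as $\ket{\phi_i}\bra{\phi_i}$. So we can run Theorem~\ref{thm:ylc} in all these spaces at once, with parameters $\lambda$ and $\delta/3$ and with rotations $e^{i\theta\Pi_0}$ and $e^{i\theta'\Pi_1}$. We then apply $U$ and measure the answer. By \eqref{eq:tail}, the input has weight at most $\delta/3$ on eigenvalues below $\lambda$. Hence this ideal procedure fails with probability at most $2\delta/3$.

It remains to implement $e^{i\theta'\Pi_{\rm good}}$. Coherently compute the majority of $O(\log(R/\delta))$ runs of the verifier, which is wrong with probability at most $\eta=(\delta/(6R))^2$. Apply the phase and uncompute. We use the \emph{same} verifier copies in all $R$ rounds. On a state in which the purified verifier copies are undisturbed, this differs from the ideal rotation by at most $2\sqrt\eta$ in norm. The ideal procedure never disturbs them, so a hybrid argument bounds the total difference by $2R\sqrt\eta=\delta/3$. The stated costs follow from $\log(R/\delta)=O(u\log(nt)/\zeta)$.
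\end{proof}

For constant $p$, $\delta$ and $\zeta$, the number of calls is polynomial in $n$ and $t$. The bound is not polynomial in the number of qubits.

\subsection{Amplification if some answers are neither}

Checking an answer that is neither good nor bad can disturb the verifier's copies, so the hybrid argument no longer applies. We use instead a version of multiplicative weights \cite{LW94} based on the logarithmic measurement. We make no claim about its gate complexity. For each answer $a$, let $0\preceq L_a\preceq\Id$ be a known operator on $\tau$ copies, and call $\tr(L_a\rho^{\otimes\tau})$ the \emph{loss} of $a$.

\begin{theorem}[From occasional to expected small loss]\label{thm:loss}
For every $t$-copy learner, integer $s\ge1$ and $\beta\in(0,1)$, there is a $(t+2s)$-copy learner with the following guarantee for all $\rho$, $\eps\ge0$ and $p>0$. If the given learner has loss at most $\eps$ with probability at least $p$, then the new learner has expected loss at most
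\[
\frac\eps{1-\beta}+\frac{14\,\tau\ln(2nt)\ln(44/p)}{\beta\min\{s,\,s^2/t\}} .
\]
The two learners have the same set of answers.
\end{theorem}

\begin{proof}
Let $q=\lceil s/\tau\rceil$, and for $0\le j\le q$ define
\[
W_{a,j}=\tM_a\otimes(\Id-\beta L_a)^{\otimes j},\qquad Q_j=\sum_aW_{a,j}.
\]
The new learner picks $j\in\{0,\dots,q-1\}$ uniformly and applies the logarithmic measurement with weights $W_{a,j}$. This uses at most $t+2s$ copies. Let $\eps_j$ be the expected loss for a given $j$.

Write $\langle\cdot\rangle$ for the expectation in the appropriate tensor power of $\rho$. We have $Q_{j+1}=Q_j\otimes\Id-\beta X$ for $X=\sum_aW_{a,j}\otimes L_a$, and
\[
\bigl\langle\partial_{Q_j\otimes\Id}(X)\bigr\rangle=\sum_a\bigl\langle\partial_{Q_j}(W_{a,j})\bigr\rangle\langle L_a\rangle=\eps_j .
\]
Since $Q_0=\Id$, summing the first bound of Lemma~\ref{lem:log} over $j$ gives $\beta\sum_{j<q}\eps_j\le-\langle\ln Q_q\rangle$.

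Now let $Q_j'\succ0$ be the sum of the $W_{a,j}$ over the answers of loss at most $\eps$. The logarithmic measurement with only these weights has expected loss at most $\eps$. The same computation, with the second bound of Lemma~\ref{lem:log}, gives $\langle\ln Q_j'\rangle-\langle\ln Q_{j+1}'\rangle\le\beta\eps/(1-\beta)$. Using $Q_q\succeq Q_q'$, and \eqref{eq:logmean} for $Q_0'$, we get
\[
\beta\sum_{j<q}\eps_j\le-\langle\ln Q_q'\rangle\le\frac{q\beta\eps}{1-\beta}+\frac{\ln(44/p)}\alpha .
\]
Dividing by $\beta q$ proves the theorem.
\end{proof}

\begin{corollary}[Amplification with any verifier]\label{cor:gap}
Let $p,\delta\in(0,1)$ and $w=\tau\log(nt)\log(2/p)\log(2/\delta)/\delta$. For every $t$-copy learner there is a learner using $t+O(\sqrt{tw}+w)$ copies with the following guarantee for every $\rho$. If the first finds a good answer with probability at least $p$, then the second outputs a bad answer with probability at most $\delta$.
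\end{corollary}

\begin{proof}
Let $L_a$ be the rejection operator of the majority of $O(\log(2/\delta))$ runs of the verifier. Then good answers have loss at most $\delta/8$ and bad answers have loss at least $1/2$. Theorem~\ref{thm:loss}, with $\beta=1/2$ and a suitable $s=O(\sqrt{tw}+w)$, gives expected loss at most $\delta/2$. Now apply Markov's inequality.
\end{proof}

\section{PAC learning and coherent-state codes}\label{sec:apps}

The quantum coupon collector was motivated in part by proper PAC learning. In the quantum PAC model \cite{BJ99}, the learner receives examples $\sum_{i\in[n]}\sqrt{\mu(i)}\ket{i,f(i)}$, for an unknown distribution $\mu$ and an unknown Boolean function $f$ from a known class. The error of a hypothesis is the probability under $\mu$ that it disagrees with $f$. A learner is proper if its hypotheses always belong to the class.

\begin{corollary}[Confidence in PAC learning]\label{cor:pac}
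Fix constants $\beta,\delta\in(0,1)$. Suppose that, for every target and distribution, a learner with $t$ quantum examples achieves error at most $\eps\in(0,1)$ with probability at least $p\in(0,1)$. Let $w=\log(nt)\log(2/p)/\eps$. Then $t+O(\sqrt{tw}+w)$ examples suffice for error at most $(1+\beta)\eps$ with probability at least $1-\delta$. The new learner is proper if the given one is.
\end{corollary}

\begin{proof}
The verifier measures $O(1/(\beta^2\eps))$ examples and accepts if the empirical error is at most $(1+\beta/2)\eps$. By the Chernoff bound, hypotheses of error at most $\eps$ are good, and those of error above $(1+\beta)\eps$ are bad. Apply Corollary~\ref{cor:gap}.
\end{proof}

For a class of VC-dimension $d$, the sample complexity of improper learning at constant confidence is $\Theta(d/\eps)$ \cite{AW18}. At this scale, the additional examples are a vanishing fraction of $t$ once $d\gg\log(n/\eps)\log(2/p)$.

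Our second application concerns codes. Tillich and Z\'emor \cite{TZ04} proved that, on the classical Gaussian channel, large minimum distance forces a sharp decoding threshold. Theorem~\ref{thm:main} gives an analogue for the optimal quantum decoder of coherent states. For $z\in\mathbb{C}^b$, let $\ket z$ denote the $b$-mode coherent state with amplitude vector $z$.

\begin{corollary}[Threshold for coherent-state codes]
There is a constant $C$ such that the following holds for $R\ge1$, $d>0$ and $\delta\in(0,1/2]$. Let $z_1,\dots,z_N\in\mathbb{C}^b$ have norms at most $R$ and pairwise distances at least $d$. Suppose that the states $\ket{z_x}$ can be identified with worst-case success probability at least $\delta$. Then the states $\ket{gz_x}$ can be identified with worst-case success probability at least $1-\delta$, for every
\[
g\ge1+\frac Cd\sqrt{\log(bR/\delta)\log(1/\delta)} .
\]
\end{corollary}

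\begin{proof}
Let $t=\lceil32R^2/\delta^2\rceil$, $q_x=\|z_x\|^2/t$ and $c_x=\sqrt{1-q_x}$. Consider the unit vectors $\psi_x=(c_x,z_x/\sqrt t)\in\mathbb{C}^{b+1}$. Identify the symmetric subspace of $j$ copies with the states of at most $j$ photons. Then $\psi_x^{\otimes j}$ and $\ket{\sqrt{j/t}\,z_x}$ are both superpositions of number states of the single mode in direction $z_x$. Their amplitudes are the square roots of the probabilities of $\mathrm{Bin}(j,q_x)$ and $\mathrm{Poi}(jq_x)$, respectively. These two distributions have total variation distance at most $q_x$ \cite{BH84}. So the two vectors are at distance at most $\sqrt{2q_x}\le\delta/4$, for every $j$.

In particular, the family $\{\psi_x\}$ has $P(t)\ge\delta/2$. Lagrange's identity and the bound $|c_x-c_y|\le2R\|z_x-z_y\|/t$ give
\[
1-|\langle\psi_x|\psi_y\rangle|^2\ge\frac{\|c_xz_y-c_yz_x\|^2}t\ge\frac{d^2}{4t},
\]
so $\tau\le4t/d^2$. By Theorem~\ref{thm:main}, we have $P(j)\ge1-\delta/2$ for some $j$ with
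\[
\sqrt{j/t}\le1+O\bigl(\sqrt{\log(bt)\log(1/\delta)}/d\bigr).
\]
This proves the claim for $g=\sqrt{j/t}$. Larger values of $g$ reduce to this one by attenuation.
\end{proof}

Several questions remain. Theorem~\ref{thm:lower} shows tightness only when $T$ is at most polynomial in $n$, and we do not know whether $\log(nt)$ can be replaced by $\log n$ in Theorem~\ref{thm:main}. The dependence on $1/\delta$ is polynomial in Corollary~\ref{cor:gap} but logarithmic in Theorem~\ref{thm:circuit}, and the difference may be an artifact of the proof. Finally, the coupon collector was also studied in \cite{ABC20} with reflections through the unknown state. Our smoothing step relies on the product structure of copies, and we leave open whether a general sharp threshold holds in that model.

\end{document}
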